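# Identifiability of a distribution from the copulas of $X$ and $AX$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula puts no restriction on margins, but the copulas of a random vector $X$ and of an invertible linear image $AX$ restrict them jointly. In every dimension $d\ge2$, we find all matrices $A$ for which these two copulas always determine the copula of $(X,AX)$, among laws with continuous margins. Up to permuting and rescaling rows and columns, they are the block triangular matrices with orthogonal diagonal blocks. If such a matrix is not a direct sum, the law of $X$ is then determined up to a translation and one scale factor, under a support condition. For every matrix outside this class, we construct counterexamples with smooth densities and positive marginal densities. They can be Gaussian when $d=2$; those given for $d\ge3$ have disconnected supports. The class is Lebesgue-null when $d\ge3$. Nonetheless, a condition on the minors of $A$, which holds on an open set, ensures identifiability among Borell's convex densities, including log-concave and Student densities. Under that condition, log-concave densities can be estimated consistently from ranks, up to translation and scale.

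## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginal cdfs $F_{X_j}$ and quantile functions $Q_{X_j}$. Its copula $C_X$ is the cdf of $(F_{X_1}(X_1),\dots,F_{X_d}(X_d))$. By Sklar's theorem, $C_X$ is compatible with arbitrary margins. However, the splitting of a law into a copula and margins depends on the coordinates.

Fix an invertible $d\times d$ matrix $A$. Let $\mathcal P_A$ be the set of random vectors $X$ such that all coordinates of $X$ and of $AX$ have continuous cdfs. We call $X,Y\in\mathcal P_A$ *twins* if
$$
C_X=C_Y\qquad\text{and}\qquad C_{AX}=C_{AY}.
$$
We call $Y$ a *homothetic copy* of $X$ if $Y\overset d=cX+b$ for some $c>0$ and $b\in\mathbb R^d$. Homothetic copies are always twins. We ask for which matrices there are no others.

This question underlies the work of Derumigny and Fermanian [11]. They showed that a meta-elliptical copula determines its generator up to scale, under differentiability and support conditions. When the correlation matrix is the identity, they needed a tail condition as well. An elliptical law is invariant under many linear maps $A$, so its copula is also the copula of $AX$. Their problem is therefore a particular problem about twins.

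So is the Kac–Bernstein theorem [5, 14]. If $Y_1,Y_2$ are independent, and so are $Y_1+Y_2,Y_1-Y_2$, then $Y$ is a twin of the standard Gaussian vector. The theorem says that it is a homothetic copy. On the other hand, for
$$
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},
$$
the laws $\mathcal N(0,\mathrm{diag}(1,4))$ and $\mathcal N(0,\mathrm{diag}(4,1))$ are twins without being homothetic. The answer must depend on $A$.

Several earlier results are close to the question. The dependence of a copula on the basis is illustrated in [4]. The coordinatewise rearrangement between two laws with the same copula is an optimal coupling for the quadratic cost [3, 9]. This has been combined with orthonormal changes of basis in [13]. Gradients of convex functions that transport one given law to another are unique [16]. For an *orthogonal* matrix, these facts quickly lead to a positive answer. They give no information on whether orthogonality is needed, or on what can replace it. Those are the subjects of this paper.

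In Section 2, we classify the matrices for which two copulas always suffice, in every dimension (Theorem 1). The converse direction turns the problem into one about real spectra, and then builds smooth twins from a complex eigenvalue. In Section 3, we treat convex densities for an open set of matrices, where no common Euclidean structure is available (Theorem 8). Section 4 gives a consistent rank-based estimator in the log-concave case. A known fact from linear algebra is proved in the appendix.

## 2. Identifiability of a distribution from two copulas

We say that $A$ is *triangular-orthogonal* if it can be made block lower triangular with orthogonal diagonal blocks, by permuting its rows, permuting its columns, and multiplying rows and columns by nonzero constants. Orthogonal and triangular matrices are the two extreme cases.

We say that a matrix is *connected* if the bipartite graph joining row $i$ to column $j$ whenever the $(i,j)$ entry is nonzero is connected. For $A$, this means that no permutations of rows and columns make it a direct sum.

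Some assumption on the support is needed to recover a law. For instance, let $X$ be uniform on two balls whose projections are disjoint in all $2d$ coordinates of $X$ and $AX$. Moving the balls further apart produces a twin.

**Condition 1.** For every $j$, the projection on the $j$-th axis of the interior of the support of $X$ is an interval $I_j$, and $X_j\in I_j$ a.s.

This holds if $X$ has a density that is positive on a connected open set and zero elsewhere. It also holds if $X$ has a continuous density whose marginal densities are positive on $\mathbb R$.

**Theorem 1.** *Let $d\ge2$ and let $A$ be invertible.*

1. *The equality $C_{(X,AX)}=C_{(Y,AY)}$ holds for all twins $X,Y\in\mathcal P_A$ if and only if $A$ is triangular-orthogonal.*
2. *Every twin of every $X\in\mathcal P_A$ satisfying Condition 1 is a homothetic copy of $X$ if and only if $A$ is triangular-orthogonal and connected.*
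3. *If $A$ is not triangular-orthogonal, there are twins $X,Y$ with $C^\infty$ densities, whose marginal densities are positive on $\mathbb R$, such that $C_{(X,AX)}\ne C_{(Y,AY)}$. In particular, they are not homothetic. When $d=2$, they can be taken non-degenerate Gaussian.*

No moments are assumed, and the laws in part 1 may be singular.

**Example 1.** When $d=2$, $A$ is triangular-orthogonal if and only if
$$
A_{11}A_{12}A_{21}A_{22}\le0 .
$$
Indeed, a zero entry makes $A$ triangular after permutations. Otherwise, we need weights $w_1,w_2>0$ with $w_1A_{11}A_{21}+w_2A_{12}A_{22}=0$. The matrix is connected if and only if it has at most one zero entry.

**Example 2.** Let $AX=(X_1,X_2-X_1,\dots,X_d-X_{d-1})$. This matrix is triangular and connected. Hence, for $X\in\mathcal P_A$ satisfying Condition 1, the copula of the path and the copula of its increments determine the law of the path, up to one scale factor and a deterministic trend.

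**Remark 1.** A triangular-orthogonal matrix without zero entries is of the form $DOD'$, with $O$ orthogonal and $D,D'$ diagonal. These matrices form a set of dimension at most $d(d-1)/2+2d-1$, which is less than $d^2$ when $d\ge3$. Thus the counterexamples of part 3 exist for almost every $A$ as soon as $d\ge3$.

The proof compares two rearrangements. For $X,Y\in\mathcal P_A$, set
$$
T_j:=Q_{Y_j}\circ F_{X_j},\qquad S_i:=Q_{(AY)_i}\circ F_{(AX)_i}.
$$
Let $T$ and $S$ act coordinatewise through these functions, and put $\tilde S(x):=A^{-1}S(Ax)$. Then $X$ and $Y$ are twins if and only if
$$
T(X)\overset d=Y\overset d=\tilde S(X). \tag{1}
$$
Moreover, $C_{(X,AX)}=C_{(Y,AY)}$ means that $(T(X),S(AX))\overset d=(Y,AY)$. For twins, this is equivalent to
$$
T(X)=\tilde S(X)\quad\text{a.s.} \tag{2}
$$

### 2.1. Sufficiency

We use the following form of McCann's uniqueness theorem [16].

**Lemma 2.** *Let $\psi,\varphi:\mathbb R^p\to(-\infty,\infty]$ be convex, and a.s. differentiable at a random vector $\xi$. If $\eta:=\nabla\psi(\xi)$ and $\eta':=\nabla\varphi(\xi)$ have the same law, then $\eta=\eta'$ a.s.*

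**Proof of Lemma 2.** The Legendre transforms $\psi^*$ and $\varphi^*$ are a.s. finite at $\eta$ and $\eta'$ respectively. By equality of laws, both are a.s. finite at both points. With $w:=\varphi^*-\psi^*$, Young's inequality gives
$$
w(\eta)\ge\psi(\xi)-\varphi(\xi)\ge w(\eta').
$$
The two extreme terms have the same law, so equality holds a.s. Equality on the left means $\eta\in\partial\varphi(\xi)=\{\eta'\}$. ∎

**Proposition 3.** *If $A$ is triangular-orthogonal, then (2) holds for all twins.*

**Proof of Proposition 3.** Permuting or rescaling the coordinates of $X$ or $AX$ does not affect the statement. So assume
$$
(Ax)^b=L_bx^{<b}+O_bx^b,
$$
where $x^b$ is the $b$-th block of $x$, $x^{<b}$ collects the earlier blocks, and $O_b$ is orthogonal. Take $Y=T(X)$ and $Y'=\tilde S(X)$. We prove $Y^b=Y'^b$ a.s. by induction on $b$.

Suppose $Y^{<b}=Y'^{<b}$ a.s. Since the margins are continuous, $X_j=Q_{X_j}(F_{Y_j}(Y_j))$ a.s. Thus $X^{<b}$ is the same function of $Y^{<b}$ and of $Y'^{<b}$. By (1),
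$$
(X^{<b},Y^b)\overset d=(X^{<b},Y'^b).
$$

Let $\mathcal T_j$ and $\mathcal S_i$ be primitives of $T_j$ and $S_i$ on the open intervals where the corresponding cdfs lie in $(0,1)$, extended by $+\infty$. They are convex. Conditionally on $X^{<b}=z$, the vectors $Y^b$ and $Y'^b$ are the gradients at $X^b$ of the convex functions
$$
\psi(x)=\sum_{j\in b}\mathcal T_j(x_j),\qquad
\varphi(x)=\sum_{i\in b}\mathcal S_i\big((L_bz+O_bx)_i\big)-\big\langle O_b^\top L_bT^{<b}(z),x\big\rangle .
$$
Each $X_j$ and each $(AX)_i$ a.s. lies in the relevant interval and avoids the countably many jumps of $T_j$ or $S_i$. Hence, for almost every $z$, both functions are a.s. differentiable at $X^b$ under the conditional law. Lemma 2 applies to that law. ∎

**Proposition 4.** *Let $A$ be connected and let $X$ satisfy Condition 1. If $Y$ is a twin of $X$ for which (2) holds, then $Y$ is a homothetic copy of $X$.*

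**Proof of Proposition 4.** Let $B$ be an open ball in the support of $X$. The functions $T_j$ and $S_i$ are finite on the corresponding projections of $B$. The identities
$$
\sum_jA_{ij}T_j(x_j)=S_i\big((Ax)_i\big),\qquad i=1,\dots,d,
$$
hold on a dense subset of $B$. They therefore hold wherever all these monotone functions are continuous, that is, Lebesgue-a.e. in $B$.

Suppose row $i$ has two nonzero entries, in columns $j$ and $l$. Applying $\partial_j\partial_l$ in the sense of distributions gives $S_i''=0$ on the projection of $B$. Consequently, every $T_j$ with $A_{ij}\ne0$ is affine on the projection of $B$, with the same slope as $S_i$. Since $A$ is connected, all the $T_j$ are affine there, with one common slope.

As $B$ is arbitrary and $I_j$ is an interval, $T_j(x)=cx+b_j$ on $I_j$, with $c$ independent of $j$. Finally, $c>0$ because $Y_j$ is not constant. ∎

### 2.2. Necessity

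We first extract a rotation from any matrix outside the class.

**Proposition 5.** *If $A$ is not triangular-orthogonal, there are positive diagonal matrices $P,P'$, an odd integer $m\ge3$ and a nonzero $v\in\mathbb C^d$ such that*
$$
P'Av=\omega APv,\qquad \omega:=e^{2\pi\mathrm i/m}. \tag{3}
$$

**Proof of Proposition 5.** Fix a real diagonal matrix $D'$ with distinct diagonal entries, and set $E:=A^{-1}D'A$. The spectrum of $E$ is simple, and its left eigenvectors are the rows of $A$, up to scalars. We claim that $E-D$ has a non-real eigenvalue for some real diagonal $D$.

Suppose not. Permute the columns of $A$ so that $E$ is block lower triangular with irreducible diagonal blocks $E_b$. The row vectors supported on the first $b$ blocks form an invariant subspace for right multiplication by $E$. This subspace is therefore spanned by rows of $A$. After permuting its rows, $A$ is thus block lower triangular too, and $E_b=A_b^{-1}D_b'A_b$.

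Every diagonal perturbation of $E_b$ has a real spectrum. By Proposition 10 in the appendix, there is a positive diagonal $W_b$ such that
$$
(A_bW_b)^{-1}D_b'(A_bW_b)
$$
is symmetric. Its spectrum is simple, so its left eigenvectors, the rows of $A_bW_b$, are orthogonal. Normalizing them shows that $A$ is triangular-orthogonal, a contradiction.

Take $D$ as in the claim, and consider
$$
M_\varepsilon:=e^{-\varepsilon D}A^{-1}e^{\varepsilon D'}A=I+\varepsilon(E-D)+O(\varepsilon^2).
$$
For small $\varepsilon>0$, the largest argument of an eigenvalue of $M_\varepsilon$ is positive and continuous in $\varepsilon$, and it tends to $0$ with $\varepsilon$. For some $\varepsilon$, it therefore equals $2\pi/m$ with $m\ge3$ odd. If this eigenvalue is $\rho\omega$, take $P=\rho e^{\varepsilon D}$ and $P'=e^{\varepsilon D'}$. ∎

The map $P^{-1}A^{-1}P'A$ now rotates a plane. When $d\ge3$, it may expand or contract the other directions, and then it preserves no probability density. The next construction removes this obstacle by making $T$ and $S$ nonlinear.

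**Proposition 6.** *If (3) holds, there are twins with the properties stated in part 3 of Theorem 1.*

**Proof of Proposition 6.** First let $d=2$, and let $\zeta$ be a standard complex Gaussian variable. Since $\omega$ is not real, $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. Thus $X:=\operatorname{Im}(\zeta v)$ is non-degenerate. With $M:=P^{-1}A^{-1}P'A$, we have $MX=\operatorname{Im}(\omega\zeta v)\overset d=X$. Hence $Y:=PX$ satisfies (1) with $T=P$ and $\tilde S=PM$, while (2) fails.

Now let $d\ge2$ be arbitrary. Call a row of $A$ *trivial* if it has only one nonzero entry. If row $i$ is trivial, with this entry in column $l$, then (3) gives $P_i'v_l=\omega P_lv_l$. Hence $v_l=0$ and $(Av)_i=0$. We fix once and for all
$$
T_l=\mathrm{id}\ \text{ if }v_l=0,\qquad S_i=\mathrm{id}\ \text{ if row $i$ is trivial}. \tag{4}
$$
The other functions start as the identity and are modified in stages $s=1,2,\dots$. After each stage, they are increasing $C^\infty$ diffeomorphisms of $\mathbb R$, equal to the identity outside a compact set. Stage $s$ also produces bounded random vectors $X^{s,k},Y^{s,k}$, indexed by $k\in\mathbb Z/m\mathbb Z$, such that
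$$
T(X^{s,k})=Y^{s,k},\qquad \tilde S(X^{s,k})=Y^{s,k+1}. \tag{5}
$$

*The vectors of stage $s$.* Choose $L\ge s$, larger than at the previous stage, such that:

- all current functions equal the identity outside $[-L+1,L-1]$;
- all coordinates of $X^{s',k}$ and $AX^{s',k}$, for $s'<s$, lie in $[-L,L]$.

We shall never again change the functions on $[-L,L]$, so the earlier relations (5) will persist.

Let $j\equiv s\pmod d$, and let $\tau$ be the current function $T_j$. Multiply $v$ by a complex number of modulus one so that $v_j$ is real, and put $x_k:=\operatorname{Im}(\omega^kv)$. By (3),
$$
P'Ax_k=APx_{k+1}. \tag{6}
$$
We have $x_{k,j}=v_j\sin(2\pi k/m)$. These $m$ numbers are distinct if $v_j\ne0$, because $m$ is odd.

Choose $u\in\mathbb R^d$ with $u_j=0$, with $u_l\ne0$ for $l\ne j$, and with $(Au)_i\ne0$ for every nontrivial row $i$. For a large number $t$, set
$$
p_k:=t^2u+tx_k,\qquad q_k:=t^2u+tPx_k .
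$$
Let $\xi$ have a $C^\infty$ density that is positive exactly on $(-L,L)^d$. Put $\xi^{(k)}:=\xi$ for $k\ne-1$. Let $\xi^{(-1)}$ be $\xi$ with its $j$-th coordinate replaced by $\tau(\xi_j)$. Define
$$
X^{s,k}:=p_k+\xi^{(k)},\qquad Y^{s,k}:=q_k+\xi^{(k-1)} .
$$

*The functions of stage $s$.* The second relation in (5) holds if
$$
S_i\big((Ap_k)_i+r\big)=(Aq_{k+1})_i+r,\qquad |r|\le L\sum_l|A_{il}| .
$$
The first holds if $T_l(p_{k,l}+r)=q_{k,l}+r$ for $|r|\le L$, with two exceptions in coordinate $j$:
$$
T_j(r)=\tau(r)\quad(k=0),\qquad T_j(p_{-1,j}+r)=q_{-1,j}+\tau^{-1}(r)\quad(k=-1).
$$
The first exception is already satisfied. The second one undoes its effect along the cycle.

These prescriptions agree with (4). For the remaining functions, by (6), the centres of the intervals are mapped as follows:
$$
t^2u_l+tx_{k,l}\ \mapsto\ t^2u_l+tP_lx_{k,l},\qquad
t^2(Au)_i+t(Ax_k)_i\ \mapsto\ t^2(Au)_i+tP_i'(Ax_k)_i .
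$$
If two centres of one function coincide, so do their images and their prescriptions. Here we use that the exceptions concern only $T_j$, whose centres are distinct. Two distinct centres are in the same order as their images, and both distances tend to infinity with $t$. Apart from the case $l=j$, $k=0$, each centre and its image tend to infinity with the same sign.

For large $t$, the prescriptions are therefore compatible with each other and with the current functions on $[-L,L]$. They extend to increasing $C^\infty$ diffeomorphisms equal to the identity outside a compact set. Enlarging $t$, we also ensure that the vectors $X^{s,k}$ lie outside $[-L,L]^d$, and that the vectors $Y^{s,k}$ have pairwise disjoint supports.

*Conclusion.* The functions stabilize on every compact set, and their limits are increasing $C^\infty$ diffeomorphisms of $\mathbb R$. Let $X$ be the mixture of the $X^{s,k}$ with weights $2^{-s}/m$, and let $Y:=T(X)$. By (5), $T(X)\overset d=\tilde S(X)$, so $X$ and $Y$ are twins. Also by (5), $T(X)\ne\tilde S(X)$ a.s., so (2) fails.

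The mixture is locally finite, hence $X$ has a $C^\infty$ density. The $j$-th coordinate of $X^{s,0}$ has a positive density on $(-s,s)$ whenever $s\equiv j\pmod d$. Thus all marginal densities of $X$ are positive on $\mathbb R$. Both properties pass to $Y$. ∎

**Proof of Theorem 1.** Propositions 3 and 4 give the "if" parts. Propositions 5 and 6 give part 3, and hence the necessity of being triangular-orthogonal in parts 1 and 2.

If $A$ is not connected, let $P$ be diagonal, equal to $2$ on the columns of one component and to $1$ elsewhere. Then $AP=P'A$ for a positive diagonal $P'$. For a standard Gaussian $X$, the vector $PX$ is a twin and is not a homothetic copy. ∎

### 2.3. Meta-elliptical copulas

Part 1 of Theorem 1 contains the identifiability results of [11], without their side conditions.

**Corollary 7.** *Let $X=R\Sigma^{1/2}V$ and $Y=R'\Sigma'^{1/2}V$. Here $V$ is uniform on the unit sphere, $R,R'$ are positive and independent of $V$, and $\Sigma,\Sigma'$ are positive definite correlation matrices. If $C_X=C_Y$, then $\Sigma=\Sigma'$ and $R'\overset d=cR$ for some $c>0$.*

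**Proof of Corollary 7.** The identity $\mathbb P(X_j\le0,X_l\le0)=1/4+\arcsin(\Sigma_{jl})/(2\pi)$ gives $\Sigma=\Sigma'$. One margin determines the radial law, through the characteristic function. So we may assume $d=2$ and write $X=R(\cos\theta,\cos(\theta-\alpha))$, with $\theta$ uniform and $0<\alpha<\pi$.

For $0<\beta<\beta_0:=\min(\alpha,\pi-\alpha)$, the shift $\theta\mapsto\theta+\beta$ acts through
$$
A=\frac1{\sin\alpha}\begin{pmatrix}\sin(\alpha+\beta)&-\sin\beta\\ \sin\beta&\sin(\alpha-\beta)\end{pmatrix}.
$$
This matrix preserves the laws of $X$ and $Y$, and it is triangular-orthogonal by Example 1. Hence (2) holds, with all four functions equal to $\tau:=Q_{Y_1}\circ F_{X_1}$. The supports of $X_1$ and $Y_1$ are intervals, so $\tau$ is continuous in the interior of the former.

Fix $r>0$ in the support of $R$, and put $\phi(\theta):=\tau(r\cos\theta)$. By (2) and continuity,
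$$
\sin\alpha\;\phi(\theta+\beta)=\sin(\alpha+\beta)\,\phi(\theta)-\sin\beta\;\phi(\theta-\alpha),
$$
whenever none of the three arguments of $\phi$ is in $\pi\mathbb Z$. Thus, off $\pi\mathbb Z$, $\phi$ is a combination of $\cos$ and $\sin$ on overlapping arcs of length $\beta_0$, hence globally. Since $\phi$ is even, $\tau$ is linear on $(-r,r)$. As $r$ is arbitrary, $Y_1\overset d=cX_1$. ∎

## 3. Identifiability of convex densities

A shape constraint can enlarge the class of suitable matrices. We call a density *convex* if it equals $W^{-d}$ for a convex function $W:\mathbb R^d\to(0,\infty]$. This is Borell's class [6]. It contains all log-concave densities and the multivariate Student densities with any number of degrees of freedom. By [6], every nonzero linear form of such a vector has a density $1/w$ with $w$ convex. That density is positive and continuous in the interior of its support.

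For sets $I,J\subset\{1,\dots,d\}$ of equal size, define
$$
\Lambda_{IJ}:=\det(A_{I,J})\,\det\big((A^{-1})_{J,I}\big).
$$
For singletons, $\Lambda:=[A_{ij}(A^{-1})_{ji}]$ is the relative gain array of control theory [8].

**Condition 2.** All the numbers $\Lambda_{IJ}$ are nonnegative, and the matrix $\Lambda$ is connected.

For an orthogonal matrix, $\Lambda_{IJ}=\det(A_{I,J})^2$. Condition 2 therefore holds in a neighbourhood of every orthogonal matrix without vanishing minors. Jacobi's identity gives $\Lambda_{IJ}=\Lambda_{I^cJ^c}$, so only $\Lambda$ needs to be inspected when $d\le3$.

**Theorem 8.** *Assume Condition 2, and let $X$ have a convex density. Let $Y$ be a twin of $X$. Suppose that each coordinate of $Y$ and of $AY$ has a density that is positive and continuous on an open interval and zero elsewhere. Then $Y$ is a homothetic copy of $X$. In particular, this applies when $Y$ has a convex density too.*

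**Example 3.** Take
$$
A=\begin{pmatrix}-1&3&2\\2&-1&2\\2&2&-1\end{pmatrix},\qquad
\Lambda=\frac1{33}\begin{pmatrix}3&18&12\\14&3&16\\16&12&5\end{pmatrix}.
$$
Condition 2 holds. If $A$ were of the form $DOD'$, the matrix $[\Lambda_{ij}/A_{ij}^2]$ would have rank one, and it does not. So this matrix identifies convex densities, although it admits the smooth counterexamples of Theorem 1.

The proof follows the transport proofs of the Brunn–Minkowski inequality [15, 17]. Those proofs use a map whose Jacobian has a positive spectrum. Here the Jacobian may have complex eigenvalues, and Condition 2 takes the place of positivity.

**Proof of Theorem 8.** Let $P,P'$ be positive diagonal matrices. Put $M:=P^{-1}A^{-1}P'A$ and $\theta:=(\det M)^{1/d}$. By the Cauchy–Binet formula, the sum of the principal minors of order $k$ of $M$ is
$$
e_k(M)=\sum_{|I|=|J|=k}\Lambda_{IJ}\,\frac{\prod_{i\in I}P_i'}{\prod_{j\in J}P_j},
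$$
and $\sum_I\Lambda_{IJ}=\sum_J\Lambda_{IJ}=1$. The weighted arithmetic–geometric mean inequality gives $e_k(M)\ge\binom dk\theta^k$. Summing over $k$,
$$
\det(I+M)\ge(1+\theta)^d . \tag{7}
$$
Equality in (7) forces equality for $k=1$, that is, $P_i'=\theta P_j$ whenever $\Lambda_{ij}>0$. Since $\Lambda$ is connected, all the $P_i'$ are then equal.

Let $W^{-d}$ be the density of $X$, and let $\Omega$ be the interior of its support, an open convex set. Under our assumptions, $T_j$ and $S_i$ are $C^1$ diffeomorphisms between the interiors of the marginal supports. By (1), both $T$ and $\tilde S$ map $\Omega$ onto the interior of the support of $Y$. Hence $\Phi:=T^{-1}\circ\tilde S$ is a $C^1$ diffeomorphism of $\Omega$ that preserves the law of $X$.

The Jacobian matrix $D\Phi(x)$ has the form $M$ above, with $P_j=T_j'(\Phi_j(x))$ and $P_i'=S_i'((Ax)_i)$. The change of variables formula gives
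$$
\theta(x)=W(\Phi(x))/W(x).
$$

Consider the midpoint map $\Psi(x):=(x+\Phi(x))/2$, from $\Omega$ to $\Omega$. Using difference quotients instead of derivatives, we can write $\Phi(x)-\Phi(x')=M(x-x')$, with $M$ again of the above form. (A quotient $0/0$ is replaced by $1$.) By (7), $I+M$ is invertible, so $\Psi$ is injective. Convexity of $W$ and (7) now yield
$$
1\ \ge\ \int_{\Psi(\Omega)}W^{-d}
=\int_\Omega\frac{\det D\Psi}{(W\circ\Psi)^d}
\ \ge\ \int_\Omega\frac{(1+\theta)^d}{(W+W\circ\Phi)^d}
=\int_\Omega W^{-d}=1 .
$$
Therefore (7) is an equality for $M=D\Phi(x)$ at almost every $x$, hence everywhere by continuity. It follows that $S_1'(z_1)=\dots=S_d'(z_d)$ on the connected open set $A\Omega$. Since $d\ge2$, the common value is a constant $c>0$. Thus $AY\overset d=S(AX)=cAX+b$ for some $b$. ∎

## 4. Inference of log-concave densities from ranks

Suppose we observe only the coordinatewise ranks of $n$ independent copies of $X$, and those of $n$ independent copies of $AX$. The two samples need not be linked. Let $\hat C_n$ and $\hat C_n'$ be their empirical copulas.

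To fix the translation and the scale, let $\mathcal L$ be the set of log-concave densities of vectors $Y$ with $\mathbb EY=0$ and $\mathbb E\|Y\|^2=1$. If $Y$ has density $g\in\mathcal L$, set
$$
\Delta_n(g):=\|C_Y-\hat C_n\|_\infty+\|C_{AY}-\hat C_n'\|_\infty .
$$
Let $\hat f_n\in\mathcal L$ be any measurable choice with $\Delta_n(\hat f_n)\le\inf_{\mathcal L}\Delta_n+1/n$.

**Proposition 9.** *Under Condition 2, if $X$ has a density $f\in\mathcal L$, then $\int|\hat f_n-f|\to0$ a.s.*

**Proof of Proposition 9.** Empirical copulas converge uniformly a.s., so $\Delta_n(f)\to0$ and $\Delta_n(\hat f_n)\to0$ a.s. It is thus enough to consider vectors $Y_n$ with densities in $\mathcal L$ such that $C_{Y_n}\to C_X$ and $C_{AY_n}\to C_{AX}$.

Write $Y_n=P_n\xi_n$ and $AY_n=P_n'\xi_n'$, where $P_n,P_n'$ are positive diagonal and the coordinates of $\xi_n,\xi_n'$ have unit variance. Standardized log-concave variables have uniformly bounded fourth moments. Along a subsequence of any given subsequence, $\xi_n$ and $\xi_n'$ therefore converge in law, together with their covariance matrices.

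The limits are log-concave, with absolutely continuous margins. Their copulas are $C_X$ and $C_{AX}$, which are absolutely continuous too. Hence the limits have densities, and their covariance matrices are invertible. Since $\xi_n'=B_n\xi_n$ with $B_n:=P_n'^{-1}AP_n$, both $B_n$ and $B_n^{-1}$ stay bounded.

The $(i,j)$ entry of $B_n$ and the $(j,i)$ entry of $B_n^{-1}$ show that $P_{n,j}/P_{n,i}'$ stays away from $0$ and $\infty$ whenever $\Lambda_{ij}>0$. Now $\Lambda$ is connected and $\sum_jP_{n,j}^2=1$, so every $P_{n,j}$ stays away from $0$. Along a further subsequence, $Y_n$ converges in law to a twin of $X$ with a density in $\mathcal L$. By Theorem 8 and the normalization, this twin has the law of $X$.

Finally, for log-concave densities, convergence in law to a density implies convergence in $L^1$ [10, Proposition 2]. ∎

## 5. Conclusion

The copulas of $X$ and $AX$ determine their joint copula, for all laws with continuous margins, exactly when $A$ is triangular-orthogonal. For connected matrices, the same class characterizes the recovery of the law under Condition 1. Among convex densities, recovery extends to a set of matrices with nonempty interior in every dimension.

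Three questions remain open. When $d\ge3$, our counterexamples have disconnected supports, and we do not know whether the classification persists among densities that are positive on all of $\mathbb R^d$. When $d=2$ it does, by the Gaussian examples. Next, Condition 2 is only shown to be sufficient. Finally, we have not obtained a rate of convergence for $\hat f_n$.

## Appendix. A reminder about real stable matrices

The next result is the real case of the description of real stable matrices in [1, 2]. We include a direct proof. Its first two steps are the standard arguments of Gårding [12] and Brändén [7].

**Proposition 10.** *Let $E$ be a real irreducible $d\times d$ matrix, $d\ge1$. Suppose that $E+D$ has only real eigenvalues for every real diagonal $D$. Then $W^{-1}EW$ is symmetric for some positive diagonal $W$.*

**Proof of Proposition 10.** Assume $d\ge2$. Set $p(x):=\det(E+\mathrm{diag}\,x)$ and $G(x):=(E+\mathrm{diag}\,x)^{-1}$.

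First, fix $x\in\mathbb R^d$ and $\delta\in(0,\infty)^d$. For $\varepsilon>0$, the polynomial $s\mapsto p(x+\mathrm i\varepsilon\mathbf 1+s\delta)$ has degree $d$ and, by hypothesis, no real root. As $\varepsilon\to\infty$, its roots divided by $\varepsilon$ tend to the numbers $-\mathrm i/\delta_j$. By continuity, its roots lie in the lower half-plane for every $\varepsilon>0$. Letting $\varepsilon\to0$ and conjugating, we see that $s\mapsto p(x+s\delta)$ has only real roots. By Hurwitz's theorem, this remains true for $\delta\in[0,\infty)^d$, unless the polynomial vanishes identically.

Second, fix $j\ne k$. Choose the other variables so that the principal minor $r$ complementary to $\{j,k\}$ is nonzero, with $r=1$ if $d=2$. By Schur complementation,
$$
p=r\det\big(\Gamma+\mathrm{diag}(x_j,x_k)\big),\qquad pG_{jk}=-r\Gamma_{12},\qquad pG_{kj}=-r\Gamma_{21},
$$
for a $2\times2$ matrix $\Gamma$ that does not depend on $x_j,x_k$. Take $x_j=-\Gamma_{11}$, $x_k=-\Gamma_{22}$ and $\delta=e_j+e_k$. Then $p(x+s\delta)=r(s^2-\Gamma_{12}\Gamma_{21})$, so $\Gamma_{12}\Gamma_{21}\ge0$. By density, the polynomials $pG_{jk}$ and $pG_{kj}$ have a nonnegative product on $\mathbb R^d$.

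Third, no $G_{jk}$ vanishes identically. For $j\ne k$ with $E_{jk}\ne0$, this follows from $G_{jk}(t\mathbf 1)=-E_{jk}t^{-2}+O(t^{-3})$. The general case follows from irreducibility and the identity
$$
\partial_lG_{jk}=-G_{jl}G_{lk}. \tag{8}
$$

The polynomials $pG_{jk}$ and $pG_{kj}$ are affine in each variable. Two affine functions on $\mathbb R$ with a nonnegative product are linearly dependent. Hence all partial derivatives of $G_{jk}/G_{kj}$ vanish, and $G_{jk}=\gamma_{jk}G_{kj}$ for a constant $\gamma_{jk}>0$. Differentiating this relation with (8) gives $\gamma_{jk}=\gamma_{jl}\gamma_{lk}$.

Therefore $\gamma_{jk}=\gamma_{j1}/\gamma_{k1}$. With $W:=\mathrm{diag}(\gamma_{j1}^{1/2})$, the matrix $W^{-1}GW$ is symmetric, and so is $W^{-1}EW$. ∎
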